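# Exact Fisher Rank and Identifiability of Deep Brickwork Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural-gradient optimization on a parameter quotient presumes that the known gauge freedom is the only redundancy of the circuit. We determine when this holds for the periodic brickwork of arbitrary two-qubit gates acting on $|0^n\rangle$, for all sufficiently large even $n$. At depth $T$ the gauge quotient has dimension $p=3n(3T-1)/2$. For every $T$ and almost every choice of gates, the quantum Fisher information matrix has rank exactly $\min\{p,2^{n+1}-2\}$. If $p\le 2^{n+1}-218$, the output state generically determines all gates up to gauge, among circuits of the same layout. This decides identifiability at every depth, with at most one exception. Above a fixed polynomial depth, the classical Fisher matrix of the computational-basis measurement has generic rank $\min\{p-3n/2,2^n-1\}$. If also $p\le(1-n^{-3})2^{n-1}$, the output distribution alone generically determines the gates, up to gauge, final phases and complex conjugation. For an explicit dual-unitary initialization with $p\le 2^{n+2}-4$, and outside a narrow window around saturation, the Fisher gap is with high probability asymptotically at least the Marchenko–Pastur edge. The identifiability results concern exact data and do not give an efficient learning algorithm.

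## I. Introduction

Quantum natural gradient (QNG) preconditions the gradient of a variational circuit by the quantum Fisher information matrix (QFIM) [1]. This matrix is usually singular, because different gates can prepare the same state. Chen [2] showed that the pseudoinverse update is an intrinsic gradient on the parameter quotient when a prescribed redundancy group accounts for the entire Fisher kernel. When the circuit differential is onto, the update also reproduces the natural gradient of the state orbit. The same work explains why a measured spectrum cannot establish the first hypothesis: a small physical eigenvalue looks like an exact zero. The rank, the gap and the global redundancy group must come from the structure of the circuit.

For a brickwork of arbitrary two-qubit gates, the obvious redundancy inserts a single-qubit unitary and its inverse on an internal wire. Parameter counting then bounds the rank from above. It does not exclude hidden relations among exponentially many gates, or distant circuits with the same output. Light-cone arguments do not reach such relations, since all cones cover the system after $O(n)$ layers. The available lower bound on the rank is smaller than the count by a factor of order $n^2$ [5].

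We study the maps
$$
\Theta\longrightarrow \mathcal Q=\Theta/\Gamma\longrightarrow \mathbb{CP}^{2^n-1}\longrightarrow\{\text{distributions on }\{0,1\}^n\}
$$
from gates to gauge classes, output states and measurement statistics. The parameter count turns out to be exact, including at the layer where it saturates.

The proof starts from dual-unitary circuits, whose nearby gate generators are exactly orthogonal. Any linear relation has little weight on some periodic family of time windows. After those windows are ignored, they act as random unitaries, and the Jacobian can be compared with a Gaussian matrix. This gives the rank up to a relative error $n^{-3}$. To remove the error, we create many local coincidences between generators and resolve each in a direction selected by Rado's theorem. Finally, the tangent space of the image determines the last layer of gates, which turns rank into uniqueness.

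### A. Contributions

For periodic brickwork circuits on a sufficiently large even number of qubits, we prove the following.

1. The generic QFIM rank equals the parameter count, truncated at the dimension of state space, at every depth. This gives the exact depth ranges in which the two hypotheses of Ref. [2] hold.
2. The gauge group is generically the full redundancy of the output state, until the parameter count is within $216$ of saturation.
3. Above a polynomial depth, an exact rank formula also holds for a single measurement basis. In that regime the measured distribution identifies a generic circuit up to almost half the depth at which this rank saturates.
4. An explicit random initialization has, with high probability, a Fisher gap of constant order whenever the parameter count is at most a fixed fraction, less than one, of the dimension of state space.

### B. Related work and scope

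QFIM rank is a standard measure of capacity and overparametrization [3,4]. Haferkamp et al. [5] bounded it below using Clifford circuits as witnesses; see also Refs. [6,7]. For CZ brick walls that parametrize unitaries, Wierichs, Kottmann and Killoran [8] verified full rank at the counting threshold numerically for $n\le5$. Arunachalam, Huang and Sinha [9] learn random brickwork circuits from their output states at depths up to a small multiple of $n$. Our rank formula is a circuit analogue of the Alexander–Hirschowitz theorem [10]. The use of tangent spaces to prove uniqueness follows an idea from tensor decomposition [11].

The orthogonality of nearby generators adapts the light-cone structure of dual-unitary circuits and their solvable initial states [12,13]. Mixing comes from the gap of Brandão, Harrow and Horodecki [14] and the detectability lemma [15]. Ref. [16] gives a related comparison for non-Haar gates.

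We do not optimize the constants, and we do not treat small $n$ or open boundaries. The gap theorem concerns the stated initialization and makes no claim for Haar-random gates.

## II. Brickwork quotients and their Fisher matrices

### A. Gauge action

The qubits are labeled by $\mathbb Z_n$, with $n$ even. Layer $t\in\{1,\dots,T\}$ applies a gate to each bond $(x,x+1)$ with $x\equiv t\pmod 2$. The parameter space is $\Theta=PU(4)^{nT/2}$, and $\psi(\theta)$ is the output on $|0^n\rangle$. "Almost every" refers to Haar measure on $\Theta$.

The gauge group is
$$
\Gamma=PU(2)^{n(T-1)}\times U(3)^{n/2}.
$$
Each $PU(2)$ moves a single-qubit unitary across an internal wire. Each $U(3)$ multiplies a first-layer gate on the right by a stabilizer of the ray of $|00\rangle$. Inspecting the layers from last to first shows that the action is free. Thus $\mathcal Q=\Theta/\Gamma$ is a compact manifold. We write
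$$
p=\dim\mathcal Q=\tfrac{3n}{2}(3T-1),\qquad D=2^n,\qquad N=2D-2 .
$$

*Cut $t$* lies just after layer $t$. Let $\psi_t$ be the state there and $U_{>t}$ the rest of the circuit. A Hermitian operator $A$ at cut $t$ defines
$$
v_A=-iU_{>t}\bigl(A-\langle\psi_t|A|\psi_t\rangle\bigr)\psi_t .
$$
This vector lies in $\psi^\perp$, which we regard as a real Euclidean space of dimension $N$. In the gate coordinates $g\exp(-i\sum_P\vartheta_PP)$, with $P$ running over the fifteen nontrivial two-qubit Paulis, the QFIM $F_\theta$ is four times the Gram matrix of the corresponding vectors. Multiplying a gate on the left instead changes these coordinates orthogonally.

Throughout, $n\ge n_0$ is even, and $n_0,b,c,C$ are positive absolute constants. The values of $c$ and $C$ may change between occurrences.

### B. State-level quotient

**Theorem II.1.** *For every $T\ge1$ and almost every $\theta$,*
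$$
\operatorname{rank}F_\theta=\min\{p,N\}.
$$

For $p\le N$, the Fisher kernel is therefore generically the tangent space of the gauge orbit. By Ref. [2], the Moore–Penrose step is then the horizontal lift of the quotient gradient. For $p\ge N$, the circuit generically realizes the projective-space natural gradient of every objective. The first such depth is $\lceil(2N+3n)/(9n)\rceil$.

**Theorem II.2.** *Suppose $p\le N-216$. For almost every $\theta$, every $\theta'\in\Theta$ that prepares the same ray lies in $\Gamma\theta$.*

For $p>N$, generic fibers in $\mathcal Q$ have positive dimension. One layer increases $p$ by $9n/2$, so at most one depth is undecided.

### C. Measurement-level quotient

Let $q_x(\theta)=|\langle x|\psi(\theta)\rangle|^2$, and let $F^{\rm cl}_\theta=\sum_x q_x^{-1}\,dq_x\,dq_x^{\mathsf T}$ be its Fisher matrix.

**Theorem II.3.** *Suppose $T\ge n^b$. For almost every $\theta$ the following hold.*

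*(a) $\operatorname{rank}F^{\rm cl}_\theta=\min\{p-3n/2,\;D-1\}$.*

*(b) If $p\le(1-n^{-3})D/2$, every $\theta'\in\Theta$ with $q(\theta')=q(\theta)$ is obtained from $\theta$ by an element of $\Gamma$, diagonal two-qubit gates after the last-layer gates, and possibly complex conjugation of all gates.*

### D. Fisher gap

Put $G=\mathrm{SWAP}\cdot\mathrm{CZ}$. In the *dual-unitary initialization*, each first-layer gate prepares $(|00\rangle+|11\rangle)/\sqrt2$. Every later gate is $(u\otimes u')G$, with independent Haar-random single-qubit unitaries $u,u'$. We call a layer of such random gates *ordinary*.

**Theorem II.4.** *Suppose $p\le 2N$ and $|1-p/N|\ge n^{-3}$. With probability at least $1-e^{-cn}$, the QFIM of the dual-unitary initialization has rank $\min\{p,N\}$, and its smallest nonzero eigenvalue satisfies*
$$
f^+_{\min}\ge\Bigl(4-\frac Cn\Bigr)\Bigl(1-\sqrt{p/N}\Bigr)^2 .
$$

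At this initialization, the theorem supplies the rank and the gap required by the finite-shot kernel certificate of Ref. [2].

## III. Tangent vectors of dual-unitary circuits

An analytic matrix on a connected manifold has maximal rank almost everywhere. A lower bound on generic rank therefore needs only one witness. Our witnesses are variants of the dual-unitary initialization with $T\le D$.

### A. Readouts and test operators

We use three readouts, each described by a linear map $\Lambda$ on $\psi^\perp$ and a target dimension $N_*$. The *state* readout has $\Lambda=I$ and $N_*=N$. The *full measurement* has $N_*=D-1$. The *marginal measurement* leaves one qubit unmeasured and has $N_*=D/2-1$. For a measurement with projectors $\Pi_x$, put
$$
(\Lambda v)_x=\sqrt{2D}\,\operatorname{Re}\langle\psi|\Pi_x|v\rangle .
$$
This is a multiple of the differential of the outcome distribution.

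A *string* is a tensor product of Pauli matrices. The basic *test operators* are:

- the six *base strings* $XI,YI,ZI,XY,YZ,ZX$ on each first-layer bond, at cut $1$;
- the nine *generators* $P\otimes Q$, with $P,Q\in\{X,Y,Z\}$, on each bond of layer $t+1$, at each cut $1\le t<T$.

There are $p$ of them, and they correspond to orthonormal parameter directions. The base strings give an orthonormal real basis of the tangent space at a Bell pair. Conjugation by $G$, which is its own inverse, acts by
$$
IX\mapsto XZ,\quad IY\mapsto YZ,\quad IZ\mapsto ZI,\qquad XI\mapsto ZX,\quad YI\mapsto ZY,\quad ZI\mapsto IZ. \tag{1}
$$
We allow three modifications.

*Probes.* For the state readout with $T>n/10$, choose two adjacent last-layer bonds. At cut $T-1$, add the $216$ strings on these four sites whose support spans three or four sites. These are auxiliary test operators, not parameter directions.

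*Measurement layer.* For a measurement readout, make every last-layer gate $(H\otimes H)G$, with $H$ the Hadamard gate. Call a string at cut $T-1$ *invisible* if its image at the output commutes with all $\Pi_x$. For the full measurement, these are the strings with content $II$, $ZX$, $XZ$ or $YY$ on every last-layer bond. Remove the $3n/2$ invisible generators from the test set.

For the marginal measurement, reflection symmetry lets us assume that the unmeasured qubit is the left site of a last-layer bond $(a,a+1)$. On that bond the contents $ZY,YX,XI,IZ$ are also invisible. Fix the single-qubit unitaries of layer $T-1$ on $a$ and $a+1$ to be $I$ and $H$. Then $X_a$ and $Z_{a+1}$ become the generators $X_{a-1}Z_a$ and $Z_{a+1}X_{a+2}$ at cut $T-2$. Remove these four further generators.

*Switch layers.* If $T\ge2^{n/2}$, we may modify every layer $t\in[T/4,3T/4]$ divisible by $n$. Replace its gates on $(0,1)$ and $(2,3)$ by $\mathrm{CZ}$. At cut $t$, remove the generator $Z_1Z_2$ and add the two *spares* $X_0Y_1Z_2$ and $Y_0Y_1Z_2$.

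### B. Local orthogonality

We identify an operator with its Heisenberg conjugates at other cuts and put $\langle A,B\rangle=D^{-1}\operatorname{Tr}A^\dagger B$. Let $h=\lfloor n/100\rfloor$.

Consider a string whose support leaves a gap of at least $n/4$ sites, and open the ring in that gap. The gap cannot close within $4h$ layers. The *width* of the string is the number of sites in the smallest interval containing its support. At cut $t$, the string has a *left front* if its leftmost site is the left site of a bond of layer $t+1$. Right fronts are defined symmetrically.

**Lemma III.1.** *(a) Under backward evolution through a layer of gates $(u\otimes u')G$, every front persists and moves outward by one site. The width of a string with a front does not decrease.*

*(b) A test operator evolved backward through $j$ layers, $1\le j\le4h$, is a combination of strings of width at least three that have a front at a common deterministic site.*

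*(c) Distinct test operators at most $4h$ cuts apart are orthogonal.*

*Proof.* A left front enters the preceding gate as $I\otimes P$. By Eq. (1), it leaves with a nontrivial left factor. The other end of the string retreats by at most one site under any gate. This proves (a).

A generator has both fronts, and a probe has a front and width at least three. So (b) only needs checking at a switch layer, of which at most one is met.

- A generator from a later cut arrives with both fronts and width at least four. The left front is at an odd site and the right front at an even site, so they cannot both lie in $\{0,1,2,3\}$. One of them meets an unmodified gate.
- A generator at the switch cut on $(-1,0)$ or $(3,4)$ has one front at an unmodified gate. Its other site stays nontrivial under $\mathrm{CZ}$.
- A generator $P_1Q_2\neq Z_1Z_2$ acquires a factor $Z_0$ or $Z_3$, which is a front.
- The spares become $\pm Y_0X_1Z_2$ and $\pm X_0X_1Z_2$, which have left fronts.

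For (c), test operators at one cut are distinct strings. For different cuts, the earlier operator has width at most two unless it is a spare. A spare has width three, and later generators reach its cut with width at least four. ∎

The next lemma extends orthogonality to long times and to the two ends of the circuit. It is proved in Appendix A.

**Lemma III.2.** *Let $\ell$ be any fixed polynomial in $n$. For large $n$, the following hold with probability at least $1-e^{-cn}$.*

*(L1) All distinct test operators satisfy $|\langle A,B\rangle|\le e^{-cn}$.*

*(L2) The real Gram matrix of the $v_A$ from the first $\ell$ cuts is entrywise within $e^{-cn}$ of the identity.*

*(L3) For a measurement readout, each test operator from the last $\ell$ cuts has a component of norm at most $e^{-cn}$ in the span of the invisible strings.*

### C. Comparison with a Gaussian matrix

Put $\epsilon=n^{-3}$.

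**Proposition III.3.** *Choose any $m\le2N$ test operators, and let $J$ have columns $v_A$. For a measurement readout assume $T\ge n^b$. With probability at least $1-e^{-cn}$:*

*(a) For the state readout with $|1-m/N|\ge\epsilon$, the $\min\{m,N\}$ largest singular values of $J$ are at least $(1-C/n)\,|1-\sqrt{m/N}|$.*

*(b) For either measurement with $m\le(1-\epsilon)N_*$, the map $\Lambda J$ is injective.*

*(c) For the full measurement with $m\ge(1+\epsilon)N_*$, the map $\Lambda J$ has rank $N_*$.*

Let $s=n^{40}$, let $\tau$ be a sufficiently large fixed power of $n$, and put $\ell=(s+3)\tau$. Choose $b$ so that $n^b>\ell$. If $T\le\ell$, only (a) is asserted, and it follows from (L2). Assume now that $T>\ell$.

Divide the layers into consecutive segments of length $\tau$, the last possibly shorter. For each *offset* modulo $s$, call the segments whose index has that residue *buffers*, exempting the first segment and the last two. The remaining layers form at least two *blocks*, each of length at most $\ell$. Delete the test operators at cuts that immediately follow buffer layers, and let $J'$ consist of the remaining columns.

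Treating vectors of $\mathbb C^D$ as real, define
$$
M=\begin{cases}
(\Lambda J')^{\mathsf T}\Lambda J', & m<N_*,\\[2pt]
J'J'^{\mathsf T}+\psi\psi^{\mathsf T}+(i\psi)(i\psi)^{\mathsf T}, & m>N_*,\ \text{state readout},\\[2pt]
J'J'^{\mathsf T}+\psi\psi^{\mathsf T}+\sum_x\beta_x\beta_x^{\mathsf T}, & m>N_*,\ \text{full measurement},
\end{cases} \tag{2}
$$
where $\beta_x=\sqrt{2D}\,i\psi_x|x\rangle$. In the last two cases, use one offset that deletes at most $m/s$ columns. Put $\delta=(1-1/n)(1-\sqrt{m/N})^2$ for the state readout and $\delta=n^{-14}$ otherwise. In all cases $n^{-14}\le\delta\le1$.

**Lemma III.4.** *Fix the gates in all blocks, and suppose that (L1)–(L3) hold within each block. With probability at least $1-e^{-n}$ over the buffers,*
$$
(1-1/n)\,\delta I\preceq M\preceq n^{19}I .
$$

Appendix B proves this by replacing the buffers with Haar unitaries and matching polynomial moments.

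*Proof of Proposition III.3.* The conditions within blocks do not involve the buffers. By Lemma III.2 and a union bound, the conclusion of Lemma III.4 therefore holds for all offsets in use, with probability at least $1-e^{-cn}$.

Suppose $m<N_*$, and let $y\in\mathbb R^m$ be a unit vector. The deleted sets of different offsets are disjoint. For some offset, the deleted part $y''$ of $y$ thus has $\|y''\|^2\le1/s$. Any other offset retains all of these coordinates. Apply the lower bound to $y-y''$ and the upper bound to $y''$:
$$
\|\Lambda Jy\|\ge\sqrt{(1-1/n)(1-1/s)\,\delta}-\sqrt{n^{19}/s}\ \ge\ (1-2/n)\sqrt\delta .
$$
This proves (b), and (a) for $m<N$. For $m>N$, part (a) follows from $JJ^{\mathsf T}\succeq J'J'^{\mathsf T}$.

In case (c), positivity of $M$ shows that the columns of $J$, together with $\psi$ and the $\beta_x$, span $\mathbb C^D$ over $\mathbb R$. Each amplitude $\psi_x$ is analytic in the random gates and has mean square $1/D$, so almost surely none vanishes. The formula for $\Lambda$ then maps $\mathbb C^D$ onto $\mathbb R^D$ and annihilates every $\beta_x$. Hence $\operatorname{rank}\Lambda J\ge D-1$. ∎

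*Proof of Theorem II.4.* Apply (a) to the $p$ basic test operators. In suitable orthonormal coordinates, $4J^{\mathsf T}J$ is a principal submatrix of $F_\theta$. Gauge invariance gives $\operatorname{rank}F_\theta\le\min\{p,N\}$. Eigenvalue interlacing gives both claims. ∎

## IV. Exact rank through the saturation window

Proposition III.3 leaves a window of about $2\epsilon N_*$ parameters, which contains exponentially many depths. The switch layers close it. We use Rado's theorem in the following form [17]. For subspaces $L_1,\dots,L_k$ of a vector space,
$$
\max_{y_j\in L_j}\dim\operatorname{span}\{y_1,\dots,y_k\}=\min_{I\subseteq\{1,\dots,k\}}\Bigl(\dim\sum_{j\in I}L_j+k-|I|\Bigr). \tag{3}
$$

**Proposition IV.1.** *Let $T\le D$, with $T\ge n^b$ for measurement readouts. Let $m$ be the number of test operators without switch layers. For the marginal measurement assume $m\le(1-\epsilon)N_*$. For almost every $\theta$, the span of $\Lambda(\operatorname{im}d\psi_\theta)$ and the probe vectors, if any, has dimension at least $\min\{m,N_*\}$.*

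*Proof.* One witness suffices. If $m\le(1-\epsilon)N_*$, Proposition III.3 provides it.

Otherwise $T\ge cN_*/n$. Insert the switch layers, whose number is $k\ge cN_*/n^2$. Put $E=\epsilon N_*+1$, so that $k\ge4E$. The rank conclusions of Proposition III.3 hold with positive probability, hence almost surely by analyticity. We can thus fix one circuit at which they hold for all subsets of test operators at once. At this circuit, any set of at most $N_*-E$ of the vectors $\Lambda v_A$ is independent, and any set of at least $N_*+E$ of them spans.

Let $W$ be spanned by the vectors of the $m-k$ test operators other than spares. Let $L_j$ be spanned by the two spare vectors of the $j$th switch layer.

At a switch layer $t$, the operator $Z_1Z_2$ occurs as a parameter direction twice. At cut $t-1$ it varies a gate of layer $t-1$, and at cut $t$ it varies a gate of layer $t+1$. The two tangent vectors coincide. Now replace the gate on $(0,1)$ by $e^{-i\eta K}\mathrm{CZ}$, where $K=(\alpha X_0+\alpha'Y_0)X_1$. The difference of the two operators, at cut $t$, becomes
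$$
e^{-i\eta K}Z_1Z_2\,e^{i\eta K}-Z_1Z_2=-2\eta\,(\alpha X_0+\alpha'Y_0)Y_1Z_2+O(\eta^2).
$$
The coefficients $\alpha,\alpha'$ can be chosen separately at each switch. Divide by $\eta$ and let $\eta\to0$. By lower semicontinuity of rank, the generic dimension is at least $\dim(W+\operatorname{span}\{y_j\})$ for any choice of $y_j\in L_j$.

By Eq. (3) applied modulo $W$, it remains to prove, for every $I$,
$$
r_I:=\dim\Bigl(W+\sum_{j\in I}L_j\Bigr)+k-|I|\ \ge\ \min\{m,N_*\}.
$$
The space in this formula is spanned by $m_I=m-k+2|I|$ test vectors.

- If $m_I\le N_*-E$, they are independent, and $r_I=m+|I|$.
- If $m_I\ge N_*+E$, they span, and $r_I\ge N_*$.
- Otherwise, $m\ge N_*-E$ gives $|I|\le k/2+E$. Hence $r_I\ge N_*-2E+k/2\ge N_*$. ∎

*Proof of Theorems II.1 and II.3(a).* Appending identity layers shows that generic rank is nondecreasing in $T$, so we may assume $T\le D$. Proposition IV.1, with $m=p$ or $m=p-3n/2$, gives the lower bounds. Gauge invariance gives the upper bound for states.

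For the measurement, all amplitudes are generically nonzero, since $|+\rangle^{\otimes n}$ is reachable. The operators $ZI,IZ,ZZ$ after the last-layer gates then give $3n/2$ independent vectors in $\operatorname{im}d\psi_\theta\cap\ker\Lambda$. This gives the upper bound in II.3(a). ∎

## V. From tangent spaces to global redundancy

Full rank makes a circuit locally unique modulo gauge. To exclude distant circuits, we use that they cannot contribute new tangent directions at a generic output.

**Lemma V.1.** *Let $f$ be the map $\theta\mapsto|\psi\rangle\langle\psi|$ or $\theta\mapsto q$. For almost every $\theta$, every $\theta'$ with $f(\theta')=f(\theta)$ satisfies $\operatorname{im}df_{\theta'}\subseteq\operatorname{im}df_\theta$.*

*Proof.* Let $r$ be the generic rank. The image of $f$ is semialgebraic of dimension $r$. Outside a semialgebraic subset of smaller dimension, it is locally a smooth $r$-dimensional submanifold [18]. The preimage of that subset is null, since otherwise it would contain an open set on which $f$ has rank $r$. Thus, for almost every $\theta$, the space $\operatorname{im}df_\theta$ is the tangent space of this submanifold. A neighborhood of $\theta'$ maps into the same submanifold. ∎

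### A. Recovery from the output state

*Proof of Theorem II.2.* We use induction on $T$. For $T=1$, equal product states have equal factors, so the gates differ by input stabilizers.

For $T\ge2$, write the last-layer gates as $g'_e=g_ew_e$. Let $\phi,\phi'$ be the two states at cut $T-1$. Then $\phi=w\phi'$ as rays, where $w=\bigotimes_ew_e$. It suffices to show that each $w_e$ is a product of single-qubit gates. A wire gauge then makes the last layers equal, and the induction hypothesis applies.

*Case $T>n/10$.* Take adjacent last-layer bonds $e=(x-1,x)$ and $e'=(x+1,x+2)$. By Proposition IV.1 with $m=p+216\le N$, their probe vectors are generically independent modulo $\operatorname{im}d\psi_\theta$.

The operator $P_xQ_{x+1}$, with $P,Q\in\{X,Y,Z\}$, varies a gate in layer $T-1$ of $\theta'$. By Lemma V.1, the operator
$$
A=w_eP_xw_e^\dagger\otimes w_{e'}Q_{x+1}w_{e'}^\dagger
$$
at cut $T-1$ of $\theta$ has $v_A\in\operatorname{im}d\psi_\theta$. Both factors are traceless. Hence $A$ is a combination of the $216$ probes and the nine two-body strings on $(x,x+1)$. These nine strings vary a gate of $\theta$, so every probe coefficient vanishes.

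It follows that $w_eP_xw_e^\dagger$ acts on qubit $x$ alone for every $P$. Automorphisms of a matrix algebra are inner, so $w_e$ is a product gate.

*Case $2\le T\le n/10$.* Choose last-layer bonds $e,e'$ as nearly opposite as possible. Cutting through them divides the ring into arcs $I$ and $I'$. A gate crossing a cut multiplies the Schmidt rank by at most four, or at most two in the first layer. Hence every state at cut $T-1$ has Schmidt rank at most $r=4^{T-2}$ across $I|I'$.

Remove the two end qubits of either arc. The reduced state on the shortened arc generically has rank at least $4r$. Indeed, Bell pairs followed by SWAP layers place $T-1$ pairs across each of its two boundaries. Write
$$
\phi=\sum_{\mu=1}^{r}\Bigl(\sum_{a}|a\rangle L_{a\mu}\Bigr)\otimes\Bigl(\sum_{a'}|a'\rangle R_{a'\mu}\Bigr),
$$
where $a,a'$ run over the four basis states of the end qubits. The $4r$ vectors $L_{a\mu}$ must be independent, and so must the $R_{a'\mu}$.

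Applying $w_e^\dagger\otimes w_{e'}^\dagger$ therefore multiplies the Schmidt rank $r$ by exactly its operator Schmidt rank. The other factors of $w^\dagger$ act inside one arc. Since $\phi'$ has Schmidt rank at most $r$, the gate $w_e$ has operator Schmidt rank one. ∎

### B. Recovery from the output distribution

*Proof of Theorem II.3(b).* Fix a qubit $a$ with last-layer partner $a'$. For each configuration $y$ of the qubits other than $a$, put $z_y=\overline{\psi_{0y}}\,\psi_{1y}$. Define $z'_y$ similarly for $\theta'$. Generically,
$$
\operatorname{Im}(z_y\overline{z_{\tilde y}})\ne0\qquad\text{for all }y\ne\tilde y. \tag{4}
$$
A witness is the flat state with phases $\sum_{i<j}\gamma_{ij}x_ix_j$ and generic $\gamma_{ij}$, which is reachable in depth $O(n^3)$.

Consider the vectors of $\operatorname{im}dq_\theta$ that vanish after summation over qubit $a$. The rank of $dq_\theta$ is at most $p-3n/2$. By Proposition IV.1, the marginal distribution has rank at least $p-3n/2-4$. These vectors therefore form a space of dimension at most four.

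Rotations of $a$ about $X$ and $Y$, controlled by $a'$, vary the last gate and give vectors in this space. They have $dq_{1y}=-dq_{0y}$. For one value of $y_{a'}$, the entry $dq_{0y}$ is proportional to $\operatorname{Im}z_y$ or $\operatorname{Re}z_y$, and for the other value it is zero. By Eq. (4), these four vectors are independent, so they form a basis.

By Lemma V.1, rotations of qubit $a$ in $\theta'$ give vectors in the same space. For each fixed value of $y_{a'}$, we thus have $z'_y=\alpha z_y+\alpha'\overline{z_y}$ with complex constants $\alpha,\alpha'$. Equality of the distributions gives $|z'_y|=|z_y|$, that is,
$$
|\alpha|^2+|\alpha'|^2+2\operatorname{Re}\bigl(\alpha\overline{\alpha'}\,z_y/\overline{z_y}\bigr)=1 .
$$
By Eq. (4), the ratio $z_y/\overline{z_y}$ takes at least three values on the unit circle. Hence $\alpha\alpha'=0$.

Let $\varphi,\varphi'$ be the phases of the two states, viewed as functions on the Boolean cube. Group the edges of the cube into classes by their direction $a$ and the partner bit $y_{a'}$. We have shown that on each class, the increment of $\varphi'$ is a constant plus a fixed sign times the increment of $\varphi$.

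Two classes belonging to different bonds meet in a square. Compute the mixed second difference of $\varphi'$ on that square through either pair of opposite edges. It equals either sign times the mixed second difference of $\varphi$. By Eq. (4), the latter is not in $\pi\mathbb Z$, so the two signs agree. All signs are therefore equal. After conjugating $\theta'$ if necessary, they are positive.

Each increment of $\varphi'-\varphi$ now depends only on the bits of its own bond. Hence $\varphi'-\varphi$ is a sum of functions on last-layer bonds. Undo the corresponding diagonal gates in $\theta'$ and apply Theorem II.2. ∎

## VI. Conclusion and outlook

For large periodic brickwork circuits, the wire gauge and the input stabilizers explain the whole generic Fisher kernel until state space is exhausted. With at most one exceptional depth, they also explain the whole generic fiber in that range. The quotient formulation of QNG therefore applies with an explicit group, and any further small Fisher eigenvalue at a generic point belongs to a physical direction.

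Three questions remain. The first is whether Haar-random gates have an inverse-polynomial Fisher gap at polynomial depth. The second is whether the output distribution identifies the circuit all the way to saturation; the marginal used above has only half the necessary dimension. The third is whether Theorem II.3 holds below depth $n^b$.

## Appendix A: Proofs for mixing and local orthogonality

### 1. Moment operators

Let $\Pi$ be the Haar average of $U^{\otimes d}\otimes\overline U^{\otimes d}$ over $U(D)$. Let $\Pi_e$ be the same average over gates on the bond $e$. Ref. [14] shows that $\sum_e(I-\Pi_e)$ has kernel $\operatorname{im}\Pi$ and gap $\Delta\ge cd^{-11}$, uniformly in $n$. Closing a chain to a ring only adds a positive term. The detectability lemma [15] gives
$$
\|\Pi_{\rm even}\Pi_{\rm odd}-\Pi\|\le(1+\Delta/4)^{-1/2}, \tag{5}
$$
where $\Pi_{\rm even}$ and $\Pi_{\rm odd}$ are the products of the $\Pi_e$ over the two kinds of layer.

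**Lemma A.1.** *The product $U$ of any $j\ge10$ consecutive layers among $2,\dots,T-1$ satisfies*
$$
\bigl\|\mathbb E\,U^{\otimes d}\otimes\overline U^{\otimes d}-\Pi\bigr\|\le\exp(-cj/d^{22}).
$$

*Proof.* Let $K\subset PU(4)$ be the group of product gates, and put $K'=GKG$. By Eq. (1), $K'$ contains $e^{i\alpha X\otimes Z}$. The Cartan decomposition therefore writes every two-qubit gate using elements of $K$ and three elements of $K'$.

Let $y$ be a $K$-invariant unit vector with $\Pi_ey=0$. Let $y'$ be its component orthogonal to the $K'$-invariant vectors. Every gate moves $y$ by at most $6\|y'\|$, and averaging over $PU(4)$ gives $\|y'\|\ge1/6$. Thus the moment operator of $G$ sandwiched between Haar product gates has norm at most $\lambda=\sqrt{35}/6$ on $\ker\Pi_e$.

A sandwiched layer consequently has moment operator $R_{\rm odd}$, equal to the identity on $\operatorname{im}\Pi_{\rm odd}$ and of norm at most $\lambda$ on the complement. The same holds for even layers.

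Suppose that $y$ is a unit vector with $\Pi y=0$ and $\|R_{\rm even}R_{\rm odd}y\|^2=1-\zeta$. Then $(I-\Pi_{\rm odd})y$, $R_{\rm odd}y-y$ and $(I-\Pi_{\rm even})R_{\rm odd}y$ all have norm $O(\sqrt\zeta)$. So does $y-\Pi_{\rm even}\Pi_{\rm odd}y$, and Eq. (5) gives $\zeta\ge c\Delta^2$.

Three consecutive ordinary layers contain two sandwiched layers. Our stretch contains at least $cj$ disjoint such triples. All other layers have moment operators of norm at most one that preserve $\ker\Pi$. ∎

We will use one consequence. Evolve a traceless operator of norm one through at least $h$ such layers, and expand the result as $\sum_Sc_SS$. Lemma A.1 with $d=2$ gives $\mathbb E|c_S|^2\le(D^2-1)^{-1}+e^{-cn}$. Let $|S|$ be the number of nontrivial factors of $S$. Counting strings, for a small constant $\gamma>0$ we get
$$
\sum_{|S|\le\gamma n}\mathbb E|c_S|^2\le e^{-cn}. \tag{6}
$$

### 2. Proof of (L1)

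Let $A,B$ lie at cuts $t_A\le t_B$. By Lemma III.1 we may assume $t_B-t_A>4h$. If layers $t_B-h,\dots,t_B$ are ordinary, put $t=t_B$. Otherwise let $t$ be the cut just before the one exceptional layer among them. Layers $t-h,\dots,t$ are then ordinary and come after $t_A$. At cut $t$, the strings of $B$ share a front. Say they lie in $[x,x']$ with a left front at $x$.

Let $\mathcal E_j$ be the span of the strings in $[x-j,x'+j]$ that are nontrivial at $x-j$. Let $f_j$ be the norm of the projection of $A$, evolved to cut $t-j$, onto $\mathcal E_j$. Then $|\langle A,B\rangle|\le f_0$ and $f_h\le1$.

By Eq. (1), backward evolution maps $\mathcal E_j$ into the part of $\mathcal E_{j+1}$ whose first two sites carry $XZ$, $YZ$ or $ZI$. Let $P$ project onto these three contents, among the twelve that are nontrivial on the first site. The space $\mathcal E_{j+1}$ is invariant under single-qubit unitaries. Therefore
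$$
f_j^2\le f_{j+1}^2\operatorname{Tr}(\varrho P_u).
$$
Here $P_u$ is $P$ rotated by the single-qubit unitaries $u$ of layer $t-j-1$ on those two sites. The number $f_{j+1}$ and the density matrix $\varrho$ on the twelve contents are determined by earlier layers.

Averaging gives $\mathbb EP_u\preceq I/3$. By analyticity, for each $\varrho$ we have $\operatorname{Tr}(\varrho P_u)<1$ almost surely. Dominated convergence and Dini's theorem imply
$$
\kappa_k:=\sup_\varrho\mathbb E\,[\operatorname{Tr}(\varrho P_u)]^k\longrightarrow0\qquad(k\to\infty).
$$
Choose a constant $k$ with $\kappa_k^h\le D^{-5}$. Successive conditioning gives $\mathbb Ef_0^{2k}\le D^{-5}$. Hence $f_0\le D^{-1/(2k)}$ except with probability $D^{-4}$. There are fewer than $D^3$ pairs, which proves (L1). ∎

### 3. Proof of (L2)

The first $\ell$ layers contain no switch. We first claim that if $V$ consists of $h$ ordinary layers, $O$ is traceless with $\langle O,O\rangle=1$, and $\chi,\chi'$ are unit vectors, then
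$$
\mathbb E\,|\langle\chi|V^\dagger OV|\chi'\rangle|^2\le e^{-cn}. \tag{7}
$$

Absorb the first layer of gates $G$ into $\chi,\chi'$. The remaining operator $\sum_Sc_SS$ has a law invariant under single-qubit rotations. Its coefficients are thus uncorrelated, and $\mathbb E|c_S|^2$ depends only on the support of $S$. For a support of size $w$, the $3^w$ strings satisfy $\sum_S|\langle\chi|S|\chi'\rangle|^2\le2^w$. So the left side of Eq. (7) is at most $\sum_S(2/3)^{|S|}\,\mathbb E|c_S|^2$, and Eq. (6) proves the claim.

The Gram entries are $\operatorname{Re}\langle AB\rangle_\psi-\langle A\rangle_\psi\langle B\rangle_\psi$. Take $A\ne B$ with $t_A\le t_B$.

If $t_B-t_A\ge h$, apply Eq. (7) to the $h$ layers after $t_A$, with $\chi=A\psi_{t_A}$ and $\chi'=\psi_{t_A}$. If $t_B-t_A<h$ and $t_A>h$, then $AB$ is a traceless unitary by Lemma III.1. Apply Eq. (7) to it and the $h$ layers before $t_A$.

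In the remaining case $t_B<2h$, so there are no probes, and the entry vanishes exactly. This is clear for two base strings. Otherwise the strings of $B$ have both fronts at every earlier cut. At cut $1$, a front acts on just one half of a Bell pair, which forces zero expectation.

If $A$ is a base string, it affects only one of the two pairs carrying these fronts. If $A$ is a generator, compare its interval with that of $B$ at cut $t_A$. When the intervals differ, their left ends or their right ends differ, and the outer one is a front of $AB$. When they coincide, $AB$ is a multiple of a nontrivial string on one bond of the next layer, and it again has a front. This front persists to cut $1$.

The same arguments bound $\langle A\rangle_\psi$. Markov's inequality and a union bound over polynomially many pairs prove (L2). ∎

### 4. Proof of (L3)

Suppose that $A$ lies within $4h$ cuts of cut $T-1$. Only invisible strings inside its short light cone matter. An invisible string on a single bond equals a removed generator at cut $T-1$ or $T-2$. An invisible string on several bonds has two-body content on at least one of its outermost bonds, so it has a front and width at least three. In both cases Lemma III.1(a) makes it orthogonal to $A$.

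For earlier $A$, expand it at cut $T-1$. The quantity $\mathbb E|c_S|^2$ is unchanged by altering nontrivial letters of $S$ outside the bond of the unmeasured qubit, if there is one. Among the strings obtained from $S$ in this way, a fraction at most $3^{-(|S|-2)/2}$ is invisible. Together with Eq. (6), this bounds the mean squared invisible component by $e^{-cn}$. Markov's inequality and a union bound prove (L3). ∎

## Appendix B: Proofs for the Gaussian comparison

We use two standard estimates. An $L$-Lipschitz function on the unit sphere of $\mathbb C^D$, or on $U(D)$ with the Hilbert–Schmidt metric, deviates from its mean by $t$ with probability at most $2e^{-cDt^2/L^2}$ [19]. An $a\times a'$ standard real Gaussian matrix with $a\ge a'$ has all singular values within $\sqrt{a'}+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$ [20]. We call a matrix *negligible* if its norm is at most $e^{-cn}$.

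### 1. Haar buffers

**Lemma B.1.** *In the setting of Lemma III.4, replace the buffers by independent Haar unitaries. Then*
$$
\Pr[\lambda_{\min}(M)<\delta]\le e^{-n^2},\qquad \mathbb E\|M\|^j\le(C_0j)^j\quad(n\le j\le n^{19}),
$$
*where $C_0\ge2$ does not depend on the polynomial $\tau$.*

*Proof.* Number the blocks $0,\dots,r$. Let $\phi_j$ be the output state of block $j$, so that $\phi_r=\psi$. Let $V_j$ be the matrix of its retained tangent vectors at $\phi_j$. For $j<r$, let $K_j$ be the unitary from the end of block $j$ to the output.

The $K_j$ are independent Haar unitaries, and $\phi_0$ is fixed. Hence $\psi=K_0\phi_0$ and each $\phi_j=K_j^{-1}\psi$, $0<j<r$, is a Haar state. By (L1) and concentration, the complex Gram matrix $V_j^\dagger V_j$ differs negligibly from $I$ for every $j\ge1$, except with probability $e^{-D^c}$.

Condition on $K_0$ and all the $\phi_j$. For $0<j<r$, the $K_j$ are independent and uniform among unitaries taking $\phi_j$ to $\psi$. We can therefore write
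$$
K_jV_j=\Xi_j(\Xi_j^\dagger\Xi_j)^{-1/2}(V_j^\dagger V_j)^{1/2},
$$
where the columns of the $\Xi_j$ are independent Gaussian vectors in $\psi^\perp$ with real covariance $I/N$. Each block has polynomially many columns, so the factor to the right of $\Xi_j$ differs negligibly from $I$. The concatenation $\Xi$ has bounded norm, also as a complex matrix. Thus, except with probability $e^{-D^c}$,
$$
J'=[\,\Omega,\ \Xi\,]+\text{negligible},\qquad \Omega=[\,K_0V_0,\ V_r\,],\qquad\|J'\|\le C. \tag{8}
$$
Given $\psi$, the matrix $\Xi$ is independent of $\Omega$.

*Moments.* We always have $\|J'\|^2\le4D$. Put $q_x=\|\Pi_x\psi\|^2$. For a Haar state, $\mathbb E(Dq_x)^j\le(j+1)!$. Both $\|\Lambda\|^2$ and $\|\sum_x\beta_x\beta_x^{\mathsf T}\|$ are at most $2D\max_xq_x$ for measurement readouts. These facts and Eq. (8) give the moment bound.

Every assertion in the rest of the proof fails with probability $o(e^{-n^2})$. Representing $\psi$ as a normalized Gaussian vector shows that
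$$
2Dq_x\le n^3\ \text{ for all }x,\qquad \#\{x:2Dq_x<\epsilon/4\}\le\epsilon N_*/4. \tag{9}
$$

*The two end blocks.* We show that $\Lambda\Omega$ has orthonormal columns up to a negligible error. Given $\psi$, the unitary $K_0$ is uniform on $\phi_0^\perp$. The Gram matrix of $\Lambda K_0V_0$ therefore has mean $N^{-1}\operatorname{Tr}(\Lambda^{\mathsf T}\Lambda)\operatorname{Re}V_0^\dagger V_0$. Its columns have mean-zero inner products with those of $\Lambda V_r$. For a measurement, $\operatorname{Tr}\Lambda^{\mathsf T}\Lambda=2D(1-\sum_xq_x^2)$. These entries are $O(n^3)$-Lipschitz in $K_0$, so (L2) and concentration handle them.

It remains to treat $\Lambda V_r$ for a measurement. For test operators $A,B$ moved to the output, the Gram entry is
$$
f(\psi)=2D\sum_x\operatorname{Im}\langle\psi|\Pi_xA|\psi\rangle\,\operatorname{Im}\langle\psi|\Pi_xB|\psi\rangle .
$$
The second moment of a Haar state gives $\mathbb Ef=\operatorname{Tr}(A^\circ B^\circ)/(D+1)$, where $A^\circ=A-\sum_x\Pi_xA\Pi_x$. The subtracted term is the invisible component of $A$. By (L1) and (L3), $\mathbb Ef$ is within $e^{-cn}$ of $1$ if $A=B$, and of $0$ otherwise.

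The function $f$ is $8n^3$-Lipschitz on the convex subset of the unit ball where all $\|\Pi_x\psi\|^2$, $\|\Pi_xA\psi\|^2$ and $\|\Pi_xB\psi\|^2$ are at most $n^3/D$. A Haar state lies outside this set with probability at most $e^{-cn^3}$. Concentration for a Lipschitz extension proves the claim.

*State readout.* Multiply $[\Omega,\Xi]$ by an independent Haar orthogonal matrix of $\psi^\perp$. The singular values do not change. The result differs negligibly from a Gaussian matrix with entry variance $1/N$. It has at most $m$ columns, and at least $(1-1/s)m$ columns when $m>N$. The Gaussian singular-value bound with $t=D^{1/4}$ gives $\lambda_{\min}(M)\ge\delta$.

*Measurement with $m\le(1-\epsilon)N_*$.* On $\mathbb C^D$, the rows of $\Lambda$ are orthogonal with squared norms $2Dq_x$. Let $P$ project onto the orthogonal complement of $\operatorname{im}\Lambda\Omega$. By Eq. (9) and interlacing, the restriction of $P\Lambda$ to $\psi^\perp$ has at least $(1-\epsilon/2)N_*$ singular values of size at least $\sqrt\epsilon/2$. The Gaussian bound then gives
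$$
\sigma_{\min}(P\Lambda\Xi)\ge c\epsilon^{3/2},\qquad\|\Lambda\Xi\|\le Cn^{3/2}.
$$
If $z=\Lambda\Omega y+\Lambda\Xi y'$, we obtain first $\|y'\|\le Cn^{9/2}\|z\|$ and then $\|y\|\le Cn^6\|z\|$. Hence $\lambda_{\min}(M)\ge n^{-14}$.

*Full measurement with $m\ge(1+\epsilon)N_*$.* Let $\mathcal Z$ be the real span of the mutually orthogonal vectors $\psi$ and $\beta_x$, taken over those $x$ with $2Dq_x\ge\epsilon/4$. By Eq. (9), $\dim\mathcal Z^\perp\le(1+\epsilon/4)N_*$. The projection of $i\psi$ onto $\mathcal Z^\perp$ has squared norm at most $\epsilon/8$. Hence projection from $\mathcal Z^\perp$ to $\psi^\perp$ shrinks norms by at most a factor of two.

The matrix $\Xi$ has at least $(1+\epsilon/2)N_*$ columns, so $\|\Xi^{\mathsf T}y\|\ge c\epsilon\|y\|$ on $\mathcal Z^\perp$. Split a unit vector as $y=y_1+y_2$, with $y_1\in\mathcal Z$ and $y_2\in\mathcal Z^\perp$. Then
$$
\|y_1\|^2\le(4/\epsilon)\,y^{\mathsf T}My,\qquad \|y_2\|\le C\epsilon^{-1}\bigl(\|\Xi^{\mathsf T}y\|+\|y_1\|\bigr).
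$$
By Eq. (8), $\|\Xi^{\mathsf T}y\|\le(y^{\mathsf T}My)^{1/2}+e^{-cn}$. It follows that $\lambda_{\min}(M)\ge c\epsilon^3\ge n^{-14}$. ∎

### 2. Proof of Lemma III.4

Put $k=\lceil n^4/\delta\rceil\le n^{18}$ and $\kappa=16C_0k$. With $\mathsf C_k$ the Chebyshev polynomial of degree $k$, define
$$
\Phi(x)=\mathsf C_k\bigl(1+2(\delta-x)/\kappa\bigr)^2 .
$$
The standard bounds for $\mathsf C_k$ give
$$
\Phi(x)\le\begin{cases}e^{n^2},&0\le x<\delta,\\ 1,&\delta\le x\le\kappa,\\ (4x/\kappa)^{2k},&x>\kappa,\end{cases}
$$
and
$$
\Phi(x)\ge e^{cn^{3/2}}\qquad\text{if }x\le(1-1/n)\delta\ \text{ or }\ x\ge2\kappa. \tag{10}
$$
The matrix $M$ has size at most $4D$. With Haar buffers, Lemma B.1 therefore gives $\mathbb E\operatorname{Tr}\Phi(M)\le12D$.

As a function of one buffer unitary, $\operatorname{Tr}\Phi(M)$ is a phase-invariant polynomial of degree $O(k)$, bounded by $D^{Ck}$. It lies in the span of the matrix coefficients of $U^{\otimes d}\otimes\overline U^{\otimes d}$, with $d\le Ck$. This span is translation invariant and has dimension at most $D^{4d}$, so its members satisfy $\|f\|_\infty\le D^{2d}\|f\|_2$. By Lemma A.1, convolution with the true law of a buffer contracts its mean-zero members in $L^2$ by $\exp(-c\tau/d^{22})$.

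Replace the Haar buffers by the true buffers one at a time. There are at most $D$ of them, so the expectation changes by at most $D^{Ck}\exp(-c\tau/d^{22})$. This is less than one when $\tau$ is a sufficiently large fixed power of $n$. For the true circuit we thus have $\mathbb E\operatorname{Tr}\Phi(M)\le13D$.

By Markov's inequality and Eq. (10), the spectrum of $M$ lies in $[(1-1/n)\delta,\,2\kappa]$ except with probability $e^{-n}$. Since $2\kappa\le n^{19}$, the lemma follows. ∎
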